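# High-Dimensional Huber Regression over Networks with Optimal Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $m$ agents that hold $N$ samples from an $s$-sparse linear model in dimension $d\ge N$, with heavy-tailed and asymmetric noise. Xia, Wei, and Zhao proved that gradient tracking converges linearly to a neighborhood of the Huber Lasso estimator when the network parameter $\rho$ is $O(1/m)$. Each of their iterations exchanges $d$-dimensional real vectors. We give an algorithm that converges to the estimator itself, at an accelerated linear rate, on every connected network and for every split of the samples. Its communication pays for the dimension only once. For bounded signal-to-noise ratio and condition number, the entire run to accuracy $\epsilon$ costs, on average, $O(d\log\min\{m,2/(1-\rho)\})+s\,\mathrm{polylog}(d/\epsilon)$ bits per agent. For $m\gtrsim\log^2d$, we show that no interactive protocol with the same confidence improves the first term, in the worst case over networks with parameter $\rho$.**

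***Index Terms*—Decentralized estimation, Huber loss, sparsity, linear convergence, sketching, communication complexity.**

## I. Introduction

Least squares is unreliable when regression errors have heavy tails, and median regression is biased for the mean when they are skewed. The Huber loss with a growing robustification parameter avoids both problems. With an $\ell_1$ penalty, it attains the error $\sqrt{s\log d/N}$ under a moment condition on the noise [2]. We ask how much communication is needed to compute this estimator from data spread over a network.

In the client-server architecture, averaging debiased estimates [3] and distributed Huber regression [4] are economical, but they rely on large local samples. Shorter messages suffice for support recovery under additional conditions [5], and sketches of the local data are studied in [6]. Lower bounds for sparse estimation under bit constraints appear in [7], [8]. These bounds do not involve a communication graph.

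In the peer-to-peer architecture, Maros et al. [9] analyzed gradient tracking for the Lasso. Maros and Scutari [10] reduced its iteration count from order $\kappa$ to $\sqrt\kappa$, where $\kappa$ is the restricted condition number. Recent papers treat quantile and rank losses [11], [12]. Our starting point is the result of Xia, Wei, and Zhao for the Huber loss [1, Theorem 4]:

$$\frac1m\sum_{i}\|\theta_i^t-\widehat\theta\|_2^2\le C_3\Big(1-\frac1{C_4\kappa}\Big)^t+O(\tau\Delta^2)+O\Big(\frac{\rho m\tau_\ell}{(1-\rho)^2}\Delta^2\Big).\tag{1}$$

Here $\tau$ and $\tau_\ell$ are global and local tolerance parameters, and $\Delta=2\sqrt s\|\widehat\theta-\theta^\star\|_2+2\|\widehat\theta-\theta^\star\|_1$. The bound requires $\rho=O(1/m)$. On other networks, [1], [9], [10] repeat the consensus step. For fixed $\kappa$, each link then carries about $d\log m\log(1/\epsilon)/(1-\rho)$ real numbers. Even exact summation along a tree would leave $d\log(1/\epsilon)$ of them.

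Our contributions are as follows.

- We obtain a guarantee of the form (1) with no condition on $\rho<1$, no local smoothness assumption, and $\sqrt\kappa$ in place of $\kappa$. In the statistical model of [1], both residual terms disappear. The Huber parameter no longer has to exceed the signal size.
- Our main result is that this convergence needs only $O(\log\min\{m,2/(1-\rho)\})$ bits per coordinate and agent, *summed over all iterations*. The remaining cost is proportional to $s$, and is given in Corollary 1.
- We prove a matching lower bound for arbitrary interactive protocols. Thus poor connectivity has an unavoidable cost in bits, and that cost is logarithmic.

Several ingredients are known. We use the count sketch [13], which was applied to distributed gradients in [14], and randomized rounding with Elias coding [15]. The optimizer combines acceleration [16] with inexact gradients [17], shrinking regions [18], and a decreasing penalty [19]. The last of these gives exact linear convergence for the centralized Lasso.

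Logarithmic penalties for summation are known for weighted-sum protocols [20] and for streaming algorithms [21], [22]. Our multiscale information argument is inspired by the streaming bounds, but permits any number of rounds in both directions. To our knowledge, the bit bound for the Huber Lasso and its optimality are new.

Section II states the problem, and Section III gives the statistical guarantees. Section IV treats a single summation. Section V contains the algorithm and the main results. All proofs are in the Appendix.

*Notation.* Put $\|v\|_{(q)}=\max\{\|v\|_2,\|v\|_1/\sqrt q\}$. For a tuple $\mathbf v=(v_1,\dots,v_m)$ of vectors, put $\|\mathbf v\|_{\rm net}^2=\|\sum_iv_i\|_2^2+\sum_i\|v_i\|_2^2$. Entropy and mutual information are $H$ and $I$. The constants $c,C$ may change between lines.

## II. Background and Problem Setup

### A. Background

The samples $(y_j,x_j)$, $j\le N$, are i.i.d. from $y=x^\top\theta^\star+\varepsilon$, where $\theta^\star\in\mathbb R^d$ has at most $s$ nonzero entries. Agent $i$ holds those indexed by $\mathcal J_i$. The sizes $|\mathcal J_i|$ are arbitrary, and $2\le m\le N\le d$.

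The Huber loss $\ell_\alpha$ is defined by $\ell_\alpha(0)=0$ and $\ell_\alpha'(u)=\psi_\alpha(u)=\max\{-\alpha,\min\{u,\alpha\}\}$. Our target is

$$\widehat\theta\in\arg\min_\theta\ \mathcal L(\theta)+\lambda\|\theta\|_1,\qquad\mathcal L=\sum_{i=1}^mf_i,\qquad f_i(\theta)=\frac1N\sum_{j\in\mathcal J_i}\ell_\alpha(y_j-x_j^\top\theta).\tag{2}$$

This is the $\ell_1$-constrained estimator of [1], indexed by its Lagrange multiplier as in [1, Theorem 1].

### B. Problem setup

*a) Data generation:* We keep the model of [1].

**Assumption 1.** *The eigenvalues of $\Sigma=\mathrm E(xx^\top)$ lie in $[\beta_l,\beta_u]\subset(0,\infty)$, and $\mathrm P(|v^\top\Sigma^{-1/2}x|\ge t)\le2e^{-t^2/A_0^2}$ for unit vectors $v$. The noise satisfies $\mathrm E(\varepsilon\mid x)=0$ and $\mathrm E[\mathrm E(\varepsilon^2\mid x)^2]\le\sigma^4$.*

*b) Network:* The communication graph is undirected and connected.

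**Assumption 2.** *There is a symmetric stochastic matrix $W$, supported on the links and the diagonal, with $\|W-\mathbf 1\mathbf 1^\top/m\|_2\le\rho<1$.*

We write

$$h=\log\min\Big\{m,\frac2{1-\rho}\Big\}.$$

The agents share a random seed, and local computation is exact. A *protocol* is a fixed finite sequence of turns. In each turn, one agent sends one neighbor a word from a prefix-free binary code. The word may depend on everything the sender knows. The code may depend on the seed and on earlier words on that link. The *cost* is the total length of all words.

*c) Landscape:* Fix $\lambda>0$, $L\ge\mu>0$, $\kappa=L/\mu$, and an integer $K\ge1$. For $k\ge0$, set

$$r_k=48\cdot2^{K-k}\frac{\sqrt s\,\lambda}\mu,\qquad\lambda_k=\max\{2^{K-k},1\}\lambda.$$

Stage $k$ of our algorithm uses a loss $\mathcal L_k=\sum_if_{k,i}$ with convex differentiable summands, where $f_{k,i}=f_i$ for $k\ge K$. Let $\nabla\mathbf f_k=(\nabla f_{k,i})_{i\le m}$ and

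$$D_k(\theta,\theta')=\mathcal L_k(\theta)-\mathcal L_k(\theta')-\langle\nabla\mathcal L_k(\theta'),\theta-\theta'\rangle.$$

We drop the index $k$ from these objects when $k\ge K$.

**Assumption 3.** *We have $r_0\ge4\|\theta^\star\|_2$. For some $\tau,\bar L,\nu>0$ and all $k\le K$, with $e=\theta-\theta'$:*

(i) *$D_k(\theta,\theta')\le\min\{\frac L2\|e\|_2^2+\tau\|e\|_1^2,\ \frac{\bar L}2\|e\|_2^2\}$ for all $\theta,\theta'$;*

(ii) *$D_k(\theta,\theta')\ge\frac\mu2\|e\|_2^2-\tau\|e\|_1^2$ whenever $\theta$ and $\theta'$ are within $r_k/8$ of $\theta^\star$ in $\|\cdot\|_{(9s)}$;*

(iii) *$\|\nabla\mathcal L_k(\theta^\star)\|_\infty\le\lambda_k/8$ and $\|\nabla\mathbf f_k(\theta^\star)\|_{\rm net}^2\le\bar L(\nu^2+Lr_k^2)$.*

If all $\mathcal L_k$ equal $\mathcal L$, then (i) and (ii) follow from [1, Assumptions 2 and 3] with radius $r_0$ and $\bar L=L+2\tau d$. Part (iii) is the usual choice of penalty, together with a definition of $\nu$.

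### C. Theoretical roadmap

Proposition 1 derives Assumption 3 from Assumption 1. Proposition 2 bounds the cost of one approximate sum. Theorem 1 gives convergence and total cost for fixed data, and Corollary 1 specializes it to Huber regression. Theorem 2 is the lower bound.

## III. Statistical Guarantees

As in [1], [2], take

$$\alpha=c_\alpha\sigma\sqrt{N/\log d},\qquad\lambda=c_\lambda\sigma\sqrt{\log d/N},$$

where $c_\alpha>0$ is arbitrary and $c_\lambda$ is a sufficiently large constant. Put $\mu=\beta_l/2$ and $L=2\beta_u$. Given a bound $R_0\ge\|\theta^\star\|_2$, let $K\ge1$ be the least integer with $r_0\ge4R_0$. We assume $K\le d$, which excludes only signals exponentially large in $d$.

Let $\mathcal L_k$ be the Huber loss with parameter $\alpha_k=\max\{\alpha,c_ur_k\}$, for a suitable constant $c_u$. In Proposition 1 and Corollary 1, constants depend only on $A_0,\beta_l,\beta_u,c_\alpha,c_\lambda$.

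**Proposition 1.** *Suppose that Assumption 1 holds and $N\ge C_1s\log d$ for a sufficiently large $C_1$. Then $\alpha_K=\alpha$. With probability at least $1-1/(2d)$, Assumption 3 holds with*

$$\tau=O(\log d/N),\qquad\bar L=O(d/N),\qquad\nu=O(\sigma),$$

*and $\|\widehat\theta-\theta^\star\|_2\le C\sigma\sqrt{s\log d/N}$.*

The error rate is that of [2]. Because $\alpha_k$ decreases with $r_k$, the condition $\alpha\gtrsim\|\theta^\star\|_2$ of [1, Corollary 2] is not needed.

## IV. Warm-Up: Summing Vectors over a Network

Fix any agent as root, and fix a breadth-first spanning tree. Each agent needs to know only its parent and children. Integers $z$ are sent with an Elias code of length $O(\log(2+|z|))$.

**Algorithm 1:** $\mathrm{Sum}(\mathbf v;G,\eta)$ with failure probability $\delta$

Put $b=\lceil64G^2/\eta^2\rceil$. Run $P=\lceil4\log(2d/\delta)\rceil$ independent copies of the following steps in parallel.

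1. Draw a uniform map $\phi:[d]\to[b]$ and uniform signs $\varsigma_j$ from the seed. Define $(Sv)_a=\sum_{j:\phi(j)=a}\varsigma_jv_j$.
2. Agent $i$ rounds each entry of $4\sqrt m\,Sv_i/\eta$ to an adjacent integer, independently and without bias. Call the result $Z_i$.
3. Each agent sends its parent the sum of the $Z_i$ over its subtree. The root obtains $Z=\sum_iZ_i$.
4. The root rounds $Z/(4\sqrt m)$ to the nearest integer vector $Z'$ and sends it down the tree. Coordinate $j$ is estimated by $\eta\varsigma_jZ'_{\phi(j)}$.

**Output:** the coordinatewise median of the $P$ estimates.

**Proposition 2.** *Suppose that Assumption 2 holds and $\|\mathbf v\|_{\rm net}\le G$. With probability at least $1-\delta$, the common output is within $\eta$ of $\sum_iv_i$ in $\ell_\infty$, and the cost is at most $Cmh(1+G^2/\eta^2)\log(d/\delta)$, for a universal $C$.*

The network enters only through the entropy of the depth of a random agent, which is $O(h)$.

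## V. Decentralized Sparse Robust Regression with Few Bits

### A. Optimization algorithm

In the stages $k<K$, the gradient is needed only to an accuracy proportional to $\lambda_k$. The part of the sketch size caused by noise therefore grows geometrically, and the last of these stages dominates it.

From stage $K$ on, the agents track the full gradient only to the fixed accuracy $\lambda/8$. They do so by sketching its increments, which shrink geometrically. The tracked gradient identifies a small working set, and only that set receives higher precision.

Let $T=\lceil10^4\sqrt\kappa\rceil$ and $q=2^{14}\kappa s$. Put $q_k=9s$ for $k<K$ and $q_k=q$ for $k\ge K$. Define

$$\eta_k=\frac{\mu r_k}{10^4\sqrt{q_k}},\quad G_k^2=26\bar L(\nu^2+Lr_k^2),\quad\eta_k'=\frac{2^{(K-k)/2}\lambda}{32T},\quad G_k'=11\sqrt{\bar LL}\,r_k.$$

The $j$-th call of Sum uses fresh randomness and failure probability $\delta/(2j^2)$.

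**Algorithm 2:** Sketched Huber Lasso

Start from $c_0=0$. For $k=0,1,\dots$, every agent does the following.

1. If $k=K$, keep the $s$ entries of $c_K$ of largest magnitude and set the others to zero. Put $\mathcal A=\operatorname{supp}(c_K)$, $u^-=c_K$, and $\tilde g=\mathrm{Sum}(\nabla\mathbf f(c_K);G_K,\lambda/64)$.
2. Put $\theta=z=c_k$ and $Q_k=\{v:\|v-c_k\|_{(q_k)}\le r_k\}$.
3. For $l=1,\dots,T$, put $\beta=2/(l+1)$ and $u=(1-\beta)\theta+\beta z$, and perform two steps.
   - *Communication step if $k<K$.* Put $g=\mathrm{Sum}(\nabla\mathbf f_k(u);G_k,\eta_k)$.
   - *Communication step if $k\ge K$.* Add $\mathrm{Sum}(\nabla\mathbf f(u)-\nabla\mathbf f(u^-);G_k',\eta_k')$ to $\tilde g$, and put $u^-=u$. Add $\{j:|\tilde g_j|>\lambda/2\}$ to $\mathcal A$. For $j\in\mathcal A$, round each $\nabla_jf_i(u)$ to the nearest multiple of $\eta_k/m$, add these values exactly along the tree, and broadcast the total $g_j$. Put $g_j=0$ for $j\notin\mathcal A$.
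   - *Optimization step.* Update
   $$z\leftarrow\arg\min_{v\in Q_k}\Big\{\langle g,v\rangle+\lambda_k\|v\|_1+\frac Ll\|v-z\|_2^2\Big\},\qquad\theta\leftarrow(1-\beta)\theta+\beta z,\tag{3}$$
   and record $\theta^{kT+l}=\theta$.
4. Put $c_{k+1}=\theta$.

All agents hold identical iterates. Problem (3) is convex, and it is separable apart from two norm constraints.

### B. Statistical and computational guarantees

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold and $\mu\ge240\tau s$. With probability at least $1-\delta$ over the seed, the following holds for all $1\le t\le KT$, and for all $t\ge1$ if $\mu\ge2^{22}\kappa\tau s$. Every agent has*

$$\|\theta^t-\widehat\theta\|_2\le4r_0\,2^{-t/T},\tag{4}$$

*and the first $t$ iterations cost at most*

$$Cmh(\Psi+t)\log\frac{dt}\delta+Cm\kappa^{5/2}st(t+\omega)\tag{5}$$

*bits. Here $C$ is universal, $\omega=\log(m\kappa(2+G_K/\lambda))$, and*

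$$\Psi=\sqrt\kappa\,\frac{\bar L\nu^2}{\lambda^2}+\kappa^{3/2}(K+\kappa)\frac{s\bar L}\mu.$$

The quantity $\Psi$ contains all polynomial dependence on $d$, and it does not depend on $t$. Inserting Proposition 1 gives the counterpart of [1, Corollary 2].

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $N\ge C_1s\log d$ for a sufficiently large $C_1$. Use the tuning of Section III and $\delta=1/(2d)$. With probability at least $1-1/d$, we have $\|\widehat\theta-\theta^\star\|_2\le C\sigma\sqrt{s\log d/N}$, the bound (4) holds for all $t$, and the first $t$ iterations cost at most*

$$B(t)=Cmdh\Big[1+\frac{s\log d}N\log\Big(2+\frac{R_0}\sigma\Big)\Big]+Cmst(t+\log^2d).\tag{6}$$

Accuracy $\epsilon$ is reached after $O(\sqrt\kappa\log(2+r_0/\epsilon))$ iterations. The bracket in (6) is bounded whenever $R_0/\sigma\le\exp(N/(s\log d))$. On an expander, the leading term is then a constant number of bits per coordinate and agent, even if each agent has one sample.

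Each iteration takes a number of rounds proportional to the diameter. The diameter is at most $1+\log m/(1-\rho)$, because $\rho^j<1/m$ makes every entry of $W^j$ positive. The saving in bits therefore does not increase the order of the round complexity.

For a fixed horizon $t$, the cost can also be bounded in expectation. Silence any tree link once it has carried $B(t)$ bits. Since $m\le d$, the expected cost is then at most $2B(t)$.

### C. Optimality of the communication cost

Give each agent $n=N/m$ samples from the model

$$x\ \text{uniform on }\{\pm1\}^d,\qquad y\in\{\pm1\},\qquad\mathrm E(y\mid x)=x^\top\theta^\star,\qquad\|\theta^\star\|_1\le3/4.\tag{7}$$

Assumption 1 holds with $\Sigma=I$, $A_0=\sqrt2$, and $\sigma=1$.

**Theorem 2.** *For every $a\ge1$ there are $c,C>0$ such that the following holds when $m\ge C\log^2d$. Consider a protocol whose expected cost is at most $B$ for each $\theta^\star$ in question.*

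(a) *Suppose that, whenever $\theta^\star$ has at most one nonzero entry, agent 1 estimates it with $\ell_2$ error at most $a\sqrt{\log d/N}$ with probability at least $1-2/d$. Then $B\ge cmd$ on every graph, and $B\ge cmd\log m$ on the path. For each $\rho\in[0,1)$, there is a network satisfying Assumption 2 on which every such protocol has*

$$B\ge cmd\log\min\Big\{m,\frac2{1-\rho}\Big\}.$$

(b) *Suppose that $N\ge Cs^2\log d$, and that agent 1 estimates every $s$-sparse $\theta^\star$ with $\ell_2$ error at most $a\sqrt{s\log d/N}$ with probability at least $3/4$. Then $B\ge cmd/\log d$ on every graph.*

The estimator (2) does not depend on $s$. By Proposition 1 with $s=1$, any protocol that computes it to accuracy $\sqrt{\log d/N}$ with probability $1-1/d$ satisfies the hypothesis of (a). Hence the term $mdh$ in (6) cannot be improved. Part (b) shows that a cost nearly linear in $md$ remains necessary for any estimator with the centralized error, even at constant confidence.

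### D. Discussion of the hypotheses

Theorem 1 assumes a statistically appropriate penalty, whereas (1) allows any active constraint $\|\theta\|_1\le R$. The improved rate extends to that case, although we claim no bit bound there. Let $\tau$ be the larger of the two global tolerances in [1].

**Proposition 3.** *Assume the hypotheses of [1, Theorem 4], omitting local smoothness and the smallness of $\rho$. Let $\widehat\theta$ be the constrained estimator. Run steps 2–4 of Algorithm 2 with $\mathcal L_k=\mathcal L$, $r_k=2^{-k}R$, $\lambda_k=0$, and $q_k=\mu/(26\tau)$. Intersect $Q_k$ with $\{\|v\|_1\le R\}$, and obtain all coordinates of $g$ by rounding and exact summation. Then*

$$\|\theta^t-\widehat\theta\|_2\le4R\,2^{-t/T}+92\sqrt{\tau/\mu}\,\Delta.$$

Unlike the method of [1], Algorithm 2 uses a spanning tree, a shared seed, and bounds on the parameters in Assumption 3. Exact convergence needs an extra factor of order $\kappa$ in the tolerance condition, which Corollary 1 absorbs into $C_1$. The numerical constants have not been optimized.

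## VI. Conclusion

The Huber Lasso can be computed on any connected network with linear convergence and no residual error. The leading cost is of order $md\log\min\{m,2/(1-\rho)\}$ bits, independently of the accuracy, and this order is optimal in the worst case over networks. We leave open the optimal dependence on $\kappa$, the necessity of the signal-to-noise term in (6), and the logarithmic gap at constant confidence.

## Appendix A: Proofs of the Upper Bounds

Write $F_k=\mathcal L_k+\lambda_k\|\cdot\|_1$, $F=F_K$, and $E_k=\mu r_k^2/2304$.

### A. Technical lemmas

**Lemma 1.** *Suppose that Assumption 3(i) holds, and put $D=D_k(\theta,\theta')$.*

(a) *$\|\nabla\mathbf f_k(\theta)-\nabla\mathbf f_k(\theta')\|_{\rm net}^2\le4\bar LD$.*

(b) *If $512\tau D\le\lambda^2$, at most $256LD/\lambda^2$ coordinates of $\nabla\mathcal L_k(\theta)-\nabla\mathcal L_k(\theta')$ exceed $\lambda/8$ in magnitude.*

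*Proof.* Let $g=\nabla\mathcal L_k(\theta)-\nabla\mathcal L_k(\theta')$. For every $v$,

$$0\le D_k(\theta-v,\theta')=D-\langle g,v\rangle+D_k(\theta-v,\theta).$$

Taking $v=g/\bar L$ gives $\|g\|_2^2\le2\bar LD$. The divergences of the $f_{k,i}$ are nonnegative and sum to $D_k$, so the same argument applies to each summand with its own divergence. Adding the inequalities proves (a).

Let $A$ be the set of coordinates in (b). Taking $v=g_A/(L+2\tau|A|)$ gives

$$|A|\lambda^2/64\le\|g_A\|_2^2\le2LD+4\tau|A|D\le2LD+|A|\lambda^2/128.\qquad\square$$

**Lemma 2.** *Suppose that Assumption 3 holds, $\mu\ge240\tau s$, and $k\le K$. If $F_k(\theta)\le F_k(\theta^\star)+E_k$, then $\|\theta-\theta^\star\|_{(9s)}\le r_k/8$ and $D_k(\theta,\theta^\star)\le13E_k$.*

*Proof.* Put $e=\theta-\theta^\star$ and $\varrho=r_k/48=\sqrt s\lambda_k/\mu$, so that $E_k=\mu\varrho^2$. Sparsity gives $\|\theta\|_1-\|\theta^\star\|_1\ge\|e\|_1-2\sqrt s\|e\|_2$. With Assumption 3(iii), this yields

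$$D_k(\theta,\theta^\star)+\tfrac78\lambda_k\|e\|_1\le\mu\varrho(2\|e\|_2+\varrho).$$

If $\|e\|_2\le6\varrho$, we get $D_k(\theta,\theta^\star)\le13\mu\varrho^2$ and $\|e\|_1\le15\sqrt s\varrho$, which proves both claims.

If $\|e\|_2=6\varrho$, Assumption 3(ii) also gives $D_k(\theta,\theta^\star)\ge(18\mu-225\tau s)\varrho^2>13\mu\varrho^2$, a contradiction. The sublevel set is convex and contains $\theta^\star$, so it has no point with $\|e\|_2\ge6\varrho$. $\square$

**Lemma 3.** *Suppose that Assumption 3(i) holds, $\tau q_k\le\mu/26$, and $\|g-\nabla\mathcal L_k(u)\|_\infty\le\eta_k$ throughout stage $k$. Then $F_k(c_{k+1})\le F_k(v)+E_k$ for all $v\in Q_k$. The same holds if $Q_k$ is intersected with a closed convex set containing $c_k$.*

*Proof.* Index the variables of the stage by $l$. The points $\theta_l,z_l,u_l$ lie in $Q_k$, whose $\ell_1$ diameter is at most $\Omega=2\sqrt{q_k}r_k$. The function

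$$\varphi_l(v)=\mathcal L_k(u_l)+\langle\nabla\mathcal L_k(u_l),v-u_l\rangle+\lambda_k\|v\|_1$$

is convex and lies below $F_k$. We have $\theta_l-u_l=\beta(z_l-z_{l-1})$ and $\beta/2\le1/l$. Assumption 3(i) therefore gives

$$F_k(\theta_l)\le(1-\beta)F_k(\theta_{l-1})+\beta\Big[\varphi_l(z_l)+\frac Ll\|z_l-z_{l-1}\|_2^2\Big]+\beta^2\tau\Omega^2.$$

By strong convexity of (3), the bracket is at most

$$F_k(v)+\frac Ll\big(\|v-z_{l-1}\|_2^2-\|v-z_l\|_2^2\big)+\eta_k\Omega.$$

Subtract $F_k(v)$, multiply by $l(l+1)/2$, and sum over $l$. The sum telescopes to

$$F_k(\theta_T)-F_k(v)\le\frac{2Lr_k^2}{T(T+1)}+\eta_k\Omega+\frac{4\tau\Omega^2}{T+1}\le(2\cdot10^{-8}+3\cdot10^{-4})\mu r_k^2\le E_k.\qquad\square$$

### B. Proof of Proposition 1

We use the matrix deviation inequality [23]. Let $A$ have $n'$ independent isotropic rows of sub-Gaussian norm at most $C A_0$, and let $\mathcal T$ be a subset of the unit ball with Gaussian width $w(\mathcal T)$. With probability at least $1-2e^{-u^2}$,

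$$\sup_{v\in\mathcal T}\big|\|Av\|_2-\sqrt{n'}\|v\|_2\big|\le C'A_0^2(w(\mathcal T)+u).$$

*a) Step 1: The design.* Let $X$ be the design matrix. Take $\mathcal T=\{\Sigma^{1/2}v:\|\Sigma^{1/2}v\|_2\le1,\ \sqrt\tau\|v\|_1\le1\}$, whose width is at most $\sqrt{2\beta_u\log(2d)/\tau}$.

There are at most $(e/\zeta)^{\zeta N}$ sets $\mathcal B\subset[N]$ with $|\mathcal B|\le\zeta N$. Apply the inequality to the rows outside each of them, with $u^2=2\zeta N\log(e/\zeta)$. Choose a small constant $\zeta\le1/4$, and $\tau=C\log d/N$ with $C$ large. With probability at least $1-2e^{-\zeta N}$, for all such $\mathcal B$ and all $v$,

$$\Big|\|X_{\mathcal B^c}v\|_2-\sqrt{N-|\mathcal B|}\,\|\Sigma^{1/2}v\|_2\Big|\le\frac{\sqrt N}8\max\{\|\Sigma^{1/2}v\|_2,\sqrt\tau\|v\|_1\}.$$

Treat the two cases of the maximum separately, using $(\sqrt{3/4}-1/8)^2\ge1/2$. This gives

$$\frac{\|Xv\|_2^2}{2N}\le\frac L2\|v\|_2^2+\tau\|v\|_1^2,\qquad\frac{\|X_{\mathcal B^c}v\|_2^2}{2N}\ge\frac\mu2\|v\|_2^2-\tau\|v\|_1^2.\tag{8}$$

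Taking $\mathcal T$ to be the unit ball gives $\|X\|_2^2/N\le\bar L=Cd/N$, with probability at least $1-2e^{-d}$. Since $\psi_{\alpha_k}$ is 1-Lipschitz, Assumption 3(i) follows. For large $C_1$, we also have $\mu\ge240\tau s$.

*b) Step 2: Curvature.* The variables $\psi_\alpha(\varepsilon_j)^2$ are bounded by $\alpha^2$ and have mean at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-d^{-2}$,

$$\frac1N\sum_j\psi_\alpha(\varepsilon_j)^2\le2\sigma^2+\frac{C\alpha^2\log d}N=:\frac{\nu^2}2.\tag{9}$$

Hence at most $2N\nu^2/\alpha^2=O(\log d)\le\zeta N/2$ samples have $|\varepsilon_j|>\alpha/2$.

Put $c_u=\sqrt{32L/\zeta}$. Then $\alpha_K=\alpha$ for large $C_1$. If $\|\theta-\theta^\star\|_{(9s)}\le r_k$, then (8) gives $\|X(\theta-\theta^\star)\|_2^2\le2NLr_k^2$. So at most $\zeta N/4$ samples have $|x_j^\top(\theta-\theta^\star)|>\alpha_k/2$.

For two such points, both residuals lie in $[-\alpha_k,\alpha_k]$ outside a set $\mathcal B$ of at most $\zeta N$ samples. The loss is quadratic on that interval, so $D_k(\theta,\theta')\ge\|X_{\mathcal B^c}(\theta-\theta')\|_2^2/(2N)$. Assumption 3(ii) follows from (8).

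*c) Step 3: Gradients at $\theta^\star$.* Let $\xi$ be one coordinate of $x$. Assumption 1 and Cauchy–Schwarz give

$$|\mathrm E\,\xi\psi_{\alpha_k}(\varepsilon)|\le\frac{\mathrm E|\xi|\varepsilon^2}{\alpha_k}\le\frac{C\sigma^2}{\alpha_k},\qquad\mathrm E|\xi\psi_{\alpha_k}(\varepsilon)|^p\le\alpha_k^{p-2}\sigma^2(\mathrm E|\xi|^{2p})^{1/2}\le p!\,C^p\sigma^2\alpha_k^{p-2}$$

for $p\ge2$. Apply Bernstein's inequality with a union bound over the coordinates and over $k\le K\le d$. With probability at least $1-d^{-2}$,

$$\|\nabla\mathcal L_k(\theta^\star)\|_\infty\le C\sigma\sqrt{\log d/N}+Cr_k\log d/N,$$

where $C$ does not depend on $c_\lambda$. This is at most $\lambda_k/8$ for large $c_\lambda$ and $C_1$.

Every row block of $X$ has squared operator norm at most $N\bar L$, and $|\psi_{\alpha_k}|\le(\alpha_k/\alpha)|\psi_\alpha|$. By (9),

$$\|\nabla\mathbf f_k(\theta^\star)\|_{\rm net}^2\le\frac{2\bar L}N\sum_j\psi_{\alpha_k}(\varepsilon_j)^2\le\bar L\nu^2\Big(1+\frac{c_u^2r_k^2}{\alpha^2}\Big)\le\bar L(\nu^2+Lr_k^2),$$

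because $\nu^2/\alpha^2=O(\log d/N)$. This proves Assumption 3(iii).

For large $C_1$, the failure probabilities sum to at most $1/(2d)$. Lemma 2 with $k=K$ bounds $\|\widehat\theta-\theta^\star\|_2$. $\square$

### C. Proof of Proposition 2

*a) Accuracy.* Let $v=\sum_iv_i$. The variable $\eta\varsigma_jZ_{\phi(j)}/(4\sqrt m)$ is unbiased for the $j$-th coordinate of $v$. Its variance is at most $\|v\|_2^2/b+\eta^2/64\le\eta^2/32$. Its error therefore exceeds $\eta/2$ with probability at most $1/8$, and the root's rounding adds at most $\eta/2$. By Hoeffding's inequality, some median has error above $\eta$ with probability at most $de^{-P/4}\le\delta/2$.

*b) Entropy of the depth.* Let $\chi_i$ be the depth of agent $i$. Let $m_l$ be the number of agents at depth $l$, and put $H_0=\sum_l(m_l/m)\log(m/m_l)\le\log m$. Depths of neighbors differ by at most one, so

$$(1-\rho)\,m\operatorname{Var}(\chi)\le\chi^\top(I-W)\chi=\tfrac12\sum_{i,j}W_{ij}(\chi_i-\chi_j)^2\le m/2.$$

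An integer random variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+1/12))$. To see this, add an independent uniform variable on $[0,1]$ and compare with a Gaussian. Hence $1+H_0\le Ch$.

*c) Cost.* For one copy, let $Y=\sum_i\|Z_i\|_1/(mb)$ and $Y'=\|Z'\|_1/b$. Unbiased rounding to adjacent integers preserves the expected absolute value. So $\mathrm E\|Z_i\|_1\le4\sqrt{mb}\,\|v_i\|_2/\eta$, and $\mathrm EY\le4G/(\eta\sqrt b)\le1/2$.

Each entry of $Z/(4\sqrt m)$ has second moment at most $1/32$. Rounding to the nearest integer at most doubles its magnitude, so $\mathrm EY'\le1/2$.

By concavity, sending $z\in\mathbb Z^b$ costs at most $Cb\log(2+\|z\|_1/b)$ bits. The subtrees rooted at depth $l$ are disjoint, so their messages cost at most

$$Cbm_l\log(2+mY/m_l)\le Cbm_l[\log(2+Y)+\log(m/m_l)].$$

Including the broadcast, one copy costs at most $Cbm[H_0+\log(2+Y+Y')]$. The product of $2+Y+Y'$ over the independent copies has mean at most $3^P$. By Markov's inequality, its logarithm exceeds $3P$ with probability at most $e^{-P}\le\delta/2$. Otherwise the total cost is at most $CbmhP$. $\square$

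### D. Proof of Theorem 1

Say that a call of Sum *fails* if its input meets the norm bound but the conclusion of Proposition 2 is false. The input of each call is fixed given the past. Hence no call fails with probability at least $1-\delta$, and we work on that event.

In every stage under consideration, $\tau q_k\le\mu/26$. Assumption 3(i) and Lemma 1(a) then give, for $v,v'\in Q_k$,

$$D_k(v,v')\le3Lr_k^2,\qquad\|\nabla\mathbf f_k(v)-\nabla\mathbf f_k(v')\|_{\rm net}^2\le12\bar LLr_k^2.\tag{10}$$

In particular, if $k\le K$ and $\theta^\star\in Q_k$, then $\|\nabla\mathbf f_k\|_{\rm net}\le G_k$ on $Q_k$. Lemma 2 also gives

$$\|\widehat\theta-\theta^\star\|_{(9s)}\le r_K/8,\qquad D(\widehat\theta,\theta^\star)\le13s\lambda^2/\mu.\tag{11}$$

*a) Step 1: Stages $k<K$.* We claim that $\|c_k-\theta^\star\|_{(9s)}\le r_k/4$ for $k\le K$, before thresholding. This holds for $k=0$.

If it holds for some $k<K$, then $\theta^\star\in Q_k$, so all calls in stage $k$ meet their norm bounds. Lemma 3 with $v=\theta^\star$, followed by Lemma 2, gives the claim for $k+1$.

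By (11), each iterate of stage $k$ is within $2r_k$ of $\widehat\theta$. Since $k\ge t/T-1$, this proves (4) for $t\le KT$.

*b) Step 2: Starting stage $K$.* From now on, $\mu\ge2^{22}\kappa\tau s=256\tau q$. Thresholding gives a best $s$-sparse approximation in both $\ell_1$ and $\ell_2$. It therefore at most doubles the distance to $\theta^\star$. By (11), both $\theta^\star$ and $\widehat\theta$ lie in $Q_K$, and the call that initializes $\tilde g$ meets its norm bound.

Let $U=\{j:|\nabla_j\mathcal L(\widehat\theta)|>\lambda/4\}$. Assumption 3(iii), Lemma 1(b), and (11) give $|U|\le3328\kappa s\le q/4$. The optimality conditions of (2) imply that $\widehat\theta$ is supported in $U$ and that, for all $\theta$,

$$F(\theta)-F(\widehat\theta)\ge D(\theta,\widehat\theta)+\tfrac34\lambda\|\theta_{U^c}\|_1.\tag{12}$$

*c) Step 3: The working set is sufficient.* Fix $k\ge K$, and suppose that $\widehat\theta\in Q_j$ for $K\le j\le k$. Compare both $u$ and $u^-$ with $\widehat\theta$ in (10). Each increment in such a stage $j$ then has norm at most $\sqrt{12\bar LL}\,(r_j+2r_j)\le G_j'$. The increments telescope, so throughout stage $k$,

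$$\|\tilde g-\nabla\mathcal L(u)\|_\infty\le\frac\lambda{64}+\sum_{j\ge K}T\eta_j'\le\frac\lambda8.\tag{13}$$

In particular, $|\nabla_j\mathcal L(u)|\le\lambda$ for $j\notin\mathcal A$.

Let $g'$ equal $g$ on $\mathcal A$ and $\nabla\mathcal L(u)$ elsewhere. Then $\|g'-\nabla\mathcal L(u)\|_\infty\le\eta_k$. Suppose that $c_k$ and $z$ are supported in $\mathcal A$. Setting the coordinates of $v$ outside $\mathcal A$ to zero preserves feasibility in (3). It does not increase the objective, with either $g$ or $g'$.

Both problems thus have their unique minimizer supported in $\mathcal A$, where their objectives agree. By induction, all iterates are supported in $\mathcal A$ and coincide with those generated by $g'$. Lemma 3 now gives $F(c_{k+1})\le F(\widehat\theta)+E_k$.

*d) Step 4: Contraction.* We have $E_k\le E_K$ and $F(\widehat\theta)\le F(\theta^\star)$. So Lemma 2 places $c_{k+1}$ and $\widehat\theta$ in the region of Assumption 3(ii) for stage $K$.

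Put $e=c_{k+1}-\widehat\theta$. Both points lie in $Q_k$, so $\|e\|_1\le2\sqrt q\,r_k$. By (12),

$$\frac\mu2\|e\|_2^2\le E_k+4\tau qr_k^2\le\Big(\frac1{2304}+\frac1{64}\Big)\mu r_k^2.$$

Hence $\|e\|_2\le r_{k+1}$. Using (12) again, with $E_k/\lambda\le\sqrt s\,r_k/48$, we get

$$\|e\|_1\le\sqrt{|U|}\,r_{k+1}+\frac{4E_k}{3\lambda}\le\sqrt q\,r_{k+1}.$$

Thus $\widehat\theta\in Q_{k+1}$, which closes the induction. Each iterate of stage $k$ is within $2r_k$ of $\widehat\theta$, so (4) holds for all $t$.

*e) Step 5: Counting bits.* A call in stage $k<K$ has

$$\frac{G_k^2}{\eta_k^2}\le C\Big(4^{k-K}\frac{\bar L\nu^2}{\lambda^2}+\frac{\kappa s\bar L}\mu\Big).$$

The corresponding ratio for the call that initializes $\tilde g$ obeys the same bound with $k=K$. Each later call has $(G_k'/\eta_k')^2\le C2^{K-k}\kappa^2s\bar L/\mu$. With $T$ calls per stage, these ratios sum to at most $C\Psi$. Proposition 2 gives the first term of (5).

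By (13), a coordinate added to $\mathcal A$ either lies in $U$ or satisfies $|\nabla_j\mathcal L(u)-\nabla_j\mathcal L(\widehat\theta)|>\lambda/8$. By (10),

$$D(u,\widehat\theta)\le6912\cdot4^{K-k}\kappa s\lambda^2/\mu\le\lambda^2/(512\tau).$$

Lemma 1(b) allows at most $C4^{K-k}\kappa^2s$ coordinates of the second kind per iteration. Hence $|\mathcal A|\le C\kappa^{5/2}s$ at all times.

For $k\ge K$, comparison with $\widehat\theta$ in (10) gives $\|\nabla\mathbf f(u)\|_{\rm net}\le2G_K$. Each integer in the exact sums therefore has magnitude at most $m+2m^{3/2}G_K/\eta_k$. Since $\eta_k\ge c2^{-t}\lambda/\sqrt\kappa$, it costs $O(t+\omega)$ bits. This gives the second term of (5). $\square$

### E. Proof of Corollary 1

For large $C_1$, Proposition 1 gives $\mu\ge2^{22}\kappa\tau s$, so Theorem 1 applies for all $t$. It also gives $\omega\le C\log d$ and $\Psi\le Cd/\log d+CKsd/N$. The choice of $K$ gives

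$$K\le C\log(2+R_0/\sigma)+C\log\frac N{s\log d}.$$

Hence $\Psi\log d$ is at most $Cd$ times the bracket in (6).

For $t\le d^2$, we have $\log(dt/\delta)\le C\log d$. For $t>d^2$, the bounds $K\le d$ and $h\le\log d$ give $h\Psi\log(dt/\delta)\le Ct^2$. Finally, $ht\log(dt/\delta)\le Ct(t+\log^2d)$ for all $t$. Substituting these bounds in (5) proves (6). $\square$

### F. Proof of Proposition 3

Put $\bar q=\mu/(26\tau)\ge9s$. Let $\theta$ be feasible and $e=\theta-\widehat\theta$. Split the inequality $\|\theta\|_1\le\|\widehat\theta\|_1$ over the support of $\theta^\star$ and its complement. This gives $\|e\|_1\le2\sqrt s\|e\|_2+\Delta$.

Initially $\widehat\theta\in Q_0$. Suppose that $\widehat\theta\in Q_k$ and $3\Delta\le\sqrt{\bar q}\,r_{k+1}$, and take $\theta=c_{k+1}$. Then $\|e\|_1\le\sqrt{\bar q}\max\{\|e\|_2,r_{k+1}\}$. If $\|e\|_2>r_{k+1}$, optimality of $\widehat\theta$ and restricted strong convexity give

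$$\mathcal L(c_{k+1})-\mathcal L(\widehat\theta)\ge\big(\tfrac12-\tfrac1{26}\big)\mu r_{k+1}^2>E_k,$$

contrary to Lemma 3. So $\widehat\theta\in Q_{k+1}$.

The induction continues up to the first $k$ with $3\Delta>\sqrt{\bar q}\,r_{k+1}$, if there is one. All subsequent iterates are within $r_k+\sum_{j\ge k}r_j=3r_k\le18\Delta/\sqrt{\bar q}$ of $\widehat\theta$. $\square$

## Appendix B: Proof of Theorem 2

Include all randomness in the seed, and fix the seed. The bounds below are concave in $B$, so they can be averaged over it.

Let $X_i$ be the data of agent $i$, and let $\Pi_e$ be the transcript of link $e$. The prefix condition gives $\sum_eH(\Pi_e)\le B$. The joint law of data and transcripts is a product of factors, one per agent, each involving only that agent's data and incident transcripts. We call the following consequence the *cut property*. Given the transcripts on the boundary of a set of agents, the data and transcripts inside the set are independent of those outside.

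Fix a parameter $\theta$ in (7) with $\|\theta\|_1\le1/2$. Expectations are under $\theta$. A sample has density $1+yx^\top\theta$ with respect to the uniform law, and its score is $V=yx/(1+yx^\top\theta)$.

We have $\mathrm EV=0$ and $\|V\|_\infty\le2$. The density is at most $3/2$, so $\mathrm P(|v^\top V|>t)\le3e^{-t^2/8}$ for unit $v$. Thus $\log\mathrm Ee^{v^\top V}\le C\|v\|_2^2$ for all $v$.

Let $S_A$ be the sum of the scores of all samples held by a set $A$ of agents. Apply the variational inequality $\mathrm E_Qf\le\mathrm{KL}(Q\|P)+\log\mathrm E_Pe^f$ to conditional laws, with $f=v^\top S_A$, and optimize over $v$. As in [8], this gives, for any random variable $\Pi$,

$$\mathrm E\|\mathrm E(S_A\mid\Pi)\|_2^2\le Cn|A|\,I(X_A;\Pi).\tag{14}$$

A *thread* is a path whose links are bridges of the graph and whose interior agents have degree two. A single agent is a thread. Suppose that the agents are partitioned into threads $A_1,\dots,A_p$ with sizes in $[M,2M]$, where $1\le M\le\sqrt m$ and $A_1$ contains agent 1.

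Let $\mathcal F$ consist of the data of $A_1$ and all transcripts between different threads. It determines the output of agent 1. Write $\bar S_g=\mathrm E(S_{A_g}\mid\mathcal F)$.

*a) Step 1: Information loss along a thread.*

**Lemma 4.** *Let $g\ge2$, and let $\mathcal H$ be the sum of the transcript entropies on the links of $A_g$. Then*

$$\mathrm E\|\bar S_g\|_2^2\le Cn\Big(\frac{\mathcal H}{\log2M}+d\sqrt M\Big).$$

*Proof.* Number the agents of the thread $1,\dots,M'$, and let $\Pi_i$ be the transcript between $i$ and $i+1$. Let $w$ range over the powers of 3 with $1\le w\le\sqrt M$. There are $J\ge c\log2M$ such scales.

For $i\ge1$ with $i+3w<M'$, consider the window $(i,i+3w]$ and its middle block $A=(i+w,i+2w]$. Put $\iota(i,w)=I(X_A;\Pi_i,\Pi_{i+3w})$.

The link after agent $i+2w$ is a bridge. Given $\Pi_{i+2w}$, the transcript $\Pi_{i+3w}$ is therefore independent of $(X_A,\Pi_i)$. The chain rule gives

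$$\iota(i,w)\le I(X_A;\Pi_i)+H(\Pi_{i+3w}\mid\Pi_i)-H(\Pi_{i+3w}\mid\Pi_{i+2w}).$$

For fixed $i$, the middle blocks at different scales are disjoint and have independent data. So the first terms sum to at most $H(\Pi_i)$. For a fixed right end $j=i+3w$, the differences $H(\Pi_j\mid\Pi_{j-3w})-H(\Pi_j\mid\Pi_{j-w})$ telescope over the scales to at most $H(\Pi_j)$. Thus $\sum_{i,w}\iota(i,w)\le2\mathcal H$.

Choose a scale $w$ and a residue class of $i$ modulo $w$ over which $\sum_i\iota(i,w)\le2\mathcal H/(Jw)$. The corresponding middle blocks are disjoint and cover all but at most $4w$ agents. The score sum of the uncovered agents has mean squared norm at most $16wnd$.

Split the windows into three families, each consisting of disjoint windows. For one family, let $\mathcal F'$ be $\mathcal F$ together with the boundary transcripts of its windows. By the cut property, the windows are independent given $\mathcal F'$, and $\mathrm E(S_A\mid\mathcal F')=\mathrm E(S_A\mid\Pi_i,\Pi_{i+3w})$.

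For distinct middle blocks $A,A'$ of the family, it follows that

$$\mathrm E\langle\mathrm E(S_A\mid\mathcal F'),\mathrm E(S_{A'}\mid\mathcal F')\rangle=\mathrm E\langle S_A,S_{A'}\rangle=0.$$

Jensen's inequality and (14) now give

$$\mathrm E\Big\|\mathrm E\Big(\sum_AS_A\Bigm|\mathcal F\Big)\Big\|_2^2\le\sum_A\mathrm E\|\mathrm E(S_A\mid\mathcal F')\|_2^2\le Cnw\sum_i\iota(i,w)\le\frac{Cn\mathcal H}J.$$

Adding the three families and the uncovered agents proves the lemma. $\square$

We can also apply (14) directly to the boundary of each thread. Together with Lemma 4, this gives

$$\sum_{g\ge2}\mathrm E\|\bar S_g\|_2^2\le Cn\min\Big\{MB,\ \frac B{\log2M}+\frac{md}{\sqrt M}\Big\}.\tag{15}$$

*b) Step 2: From scores to divergences.* Put $\gamma=4a\sqrt{\log d/N}$ and $u=2nM\gamma^2$. Both are at most $1/4$ if $m/\log^2d$ is large enough.

Let $e_j$ be the $j$-th unit vector. On the data of thread $g$, the likelihood ratio of $\theta+\gamma e_j$ to $\theta$ is $\Lambda_g=\prod(1+\gamma V_j)$, with one factor per sample. Let $S$ be the $j$-th coordinate of $S_{A_g}$. Expanding the product, and using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, gives

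$$\mathrm E(\Lambda_g-1-\gamma S)^2\le e^{4u}-1-4u\le16u^2,\qquad\log\Lambda_g\ge\gamma S-4u.$$

Put $\bar\Lambda_g=\mathrm E(\Lambda_g\mid\mathcal F)$, which has mean one. For $t>0$,

$$t-1-\log t\le\tfrac12(t-1)^2+\tfrac12\max\{-\log t,0\}^2.$$

Conditional Jensen's inequality, applied to the two preceding bounds, therefore yields

$$\mathrm E(-\log\bar\Lambda_g)\le2\gamma^2\mathrm E\bar S_{g,j}^2+32u^2.$$

The threads are independent given $\mathcal F$, so the likelihood ratio of $\mathcal F$ is $\prod_g\bar\Lambda_g$. Let $P_\theta$ denote the law of $\mathcal F$. Sum over $g$ and average over $j$, using (15), $p\le m/M$, and $\gamma^2\mathrm E\bar S_{1,j}^2\le4u$. We obtain

$$\frac1d\sum_j\mathrm{KL}(P_\theta\|P_{\theta+\gamma e_j})\le C_a\log d\left[\min\Big\{\frac{MB}{md},\frac B{md\log2M}+\frac1{\sqrt M}\Big\}+\frac{M\log d}m\right],\tag{16}$$

where $C_a$ depends only on $a$. After averaging over the seed, (16) holds for the joint laws of the seed and $\mathcal F$.

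*c) Step 3: Part (a).* Take $\theta=0$. The event that the output has norm at most $\gamma/4$ has probability at least $1-2/d$ under $0$. It has probability at most $2/d$ under $\gamma e_j$. Each divergence in (16) is thus at least

$$(1-2/d)\log(d/2)-\log2\ge\tfrac12\log d,$$

since $d\ge m$ is large.

The term $M\log d/m\le\log d/\sqrt m$ can be made arbitrarily small by increasing $C$. So the minimum in (16) is at least some $c'>0$. If $M\ge4/c'^2$, use its second entry, and otherwise use its first. In both cases,

$$B\ge cmd\log2M.\tag{17}$$

Every graph admits $M=1$, and the path admits $M=\lfloor\sqrt m\rfloor$. This proves the first two claims.

Now fix $\rho$. If $1-\rho>1/64$, then $h=O(1)$ and the complete graph suffices. Otherwise, put $M=\lfloor\min\{\sqrt m,1/(8\sqrt{1-\rho})\}\rfloor$. Form $p$ paths with sizes in $[M,2M]$, and join one endpoint of each into a clique.

Give path links weight $1/8$ and clique links weight $1/(8p)$. Put the remaining mass on the diagonal, so that $W$ is positive semidefinite. For $v\in\mathbb R^m$, let $\bar v$ be its mean over the clique. Cauchy–Schwarz along each path gives

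$$\sum_i(v_i-\bar v)^2\le\frac{4M}p\sum_{\text{clique links}}(v_i-v_j)^2+8M^2\sum_{\text{path links}}(v_i-v_j)^2\le64M^2v^\top(I-W)v.$$

The spectral gap is thus at least $1/(64M^2)\ge1-\rho$, so Assumption 2 holds. Since $\log2M\ge ch$, (17) proves the last claim.

*d) Step 4: Part (b).* For large $C$, we have $s\gamma\le1/2$ and $s\le d/2$. Let $\widehat{\mathcal S}$ be the set of output coordinates above $\gamma/2$. If $\theta^\star=\gamma\mathbf 1_{\mathcal S}$ and the protocol succeeds, then $\widehat{\mathcal S}$ and $\mathcal S$ differ in at most $s/4$ elements.

Draw a uniform set $\mathcal S'$ of size $s-1$ and a uniform index $j\notin\mathcal S'$. Under $\gamma\mathbf 1_{\mathcal S'\cup\{j\}}$, the event $j\in\widehat{\mathcal S}$ has probability at least $9/16$. Under $\gamma\mathbf 1_{\mathcal S'}$, its probability is at most $1/4+s/(4(d-s+1))\le1/2$.

By Pinsker's inequality, the average divergence between these two laws is at least $1/128$. By (16) with $M=1$, it is at most $2C_a(B\log d/(md)+\log^2d/m)$. Hence $B\ge cmd/\log d$. $\square$
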